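# The price of decentralization in sensing-estimation with quality feedback: an Airy law for slow processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center (FC) tracks a scalar Gauss–Markov process from noisy reports sent by $N\ge2$ sensor nodes (SNs) over $B$ collision channels. In the model of Michelusi and Mitra, the FC either schedules the SNs individually or broadcasts one randomized activation rule to all of them. We determine how much the second scheme loses when the process is slow. The time-correlation parameter is $e^{-\delta}$, the energy budget per slot is proportional to $\delta$, and $\delta\to0$. Everything else is fixed, including the ergodic Markov chain that governs the accuracy of each SN. The optimal mean squared errors of the two schemes then differ by $(G+o(1))\delta^{2/3}$, with an explicit constant $G>0$. This is attained by an activation probability proportional to $-\mathrm{Ai}'/\mathrm{Ai}$, where $\mathrm{Ai}$ is the Airy function, and all policies that attain it have the same limiting law of transmission times. When every SN has the best accuracy, the exact optimizer of the stationary dynamic program converges to this curve after rescaling, whereas non-adaptive and myopic policies leave a gap that does not vanish.

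## I. Introduction

A wireless sensor network can decide centrally which node reports next, or it can leave the decision to the nodes. The second option needs less signaling, but independent decisions produce silent slots and simultaneous reports. Michelusi and Mitra [1] formulated both options for an FC that runs a Kalman filter and feeds back its error variance. They computed the decentralized policy by dynamic programming (DP) and observed that its mean squared error (MSE) exceeds that of the coordinated one. Their computed activation probability is zero at small variance and increases beyond a threshold [1, Fig. 5].

We ask how large the gap between the two optima is, and which curve the activation probability follows. We answer both questions when slots are short compared with the correlation time of the process and the power budget is fixed. Let $\delta$ be the slot length. As $\delta\to0$, with the network and its per-slot accuracy dynamics fixed, we prove the following.

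- The gap is $(G+o(1))\delta^{2/3}$, and a closed-form policy attains it (Theorem 1). The lower bound covers all history-dependent instructions in the *Markov-$\gamma$* scenario of [1]. No large network approximation is used.
- Every policy that attains this value transmits according to the same Airy law (Theorem 2).
- In the *best-$\gamma$* scenario, the rescaled optimizer of the stationary DP converges to the closed-form policy (Theorem 3).
- The gap stays bounded away from zero for non-adaptive policies in the *i.i.d.-$\gamma$* scenario, and for myopic policies in the *best-$\gamma$* scenario (Theorem 4).

The closest work is [1] and its sequel [2], which develops myopic policies. Both compare the MSE of the two schemes numerically. Variance thresholds are known to be optimal in several problems with a single decision maker [3], [4]. Random access has been compared with scheduling for the age of information of many separate sources [5]–[7], where the ALOHA-type policies studied lose a constant factor. Our SNs observe the same source, so any one of them can supply the next report.

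The mechanism nearest to ours is timer-based selection. Tay, Jamieson and Balakrishnan [8] and Shah, Mehta and Yim [9] optimize the law of independent timers so that the first to expire does so alone. They treat one round with a deadline or a linear delay cost, and obtain recursions. Here both early and late reports are penalized, and the filter couples successive rounds. The balance that produces the exponent $2/3$ is familiar from small transaction costs [10]. Airy extremals also occur in uncertainty relations for arrival times [11].

Sec. II explains the exponent informally, and Sec. III gives the model. Sec. IV states the results, Sec. V evaluates the constants, and Sec. VI concludes. The longer proofs are in the Appendix.

## II. Motivation

This section is heuristic and is not used in the proofs. With a slow process and a small budget, a coordinator waits until the variance reaches a target and then requests one report. SNs that follow a common rule cannot copy this, because a deterministic threshold would activate them together.

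Suppose that they spread their attempts over a time window of length $\omega$, which contains $\omega/\delta$ slots. Missing the best instant costs about $\omega^2$. Two SNs activate together with probability about $\delta/\omega$. This wastes a fixed amount of energy, whether their packets collide or one of them is merely superfluous. The sum $\omega^2+\delta/\omega$ is smallest for $\omega\asymp\delta^{1/3}$, where it is of order $\delta^{2/3}$. Optimizing the shape of the window, as well as its length, leads to Airy's equation.

## III. System Model and Optimization Problem

### A. Sensing and estimation

We use the model of [1]. The process is $X_{k+1}=\sqrt\alpha X_k+\sqrt{1-\alpha}\,\xi_k$, where $X_0$ and the $\xi_k$ are independent standard Gaussians. There are $N\ge2$ SNs and $B\ge1$ channels.

The accuracy states of the SNs are independent copies of an irreducible aperiodic Markov chain on a finite set $\Gamma\subset(0,1]$ that contains $1$. They start from the stationary law $\pi$. This is the *Markov-$\gamma$* scenario. It includes the *i.i.d.-$\gamma$* scenario, where the states are independent over time, and the *best-$\gamma$* scenario $\Gamma=\{1\}$.

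Fix $c_{\rm TX},\phi,S_A\in(0,\infty)$. An active SN with accuracy $\gamma$ and measurement SNR $S_M$ pays $c_{\rm TX}+\phi S_M$ and obtains the local SNR $s=\gamma^2S_AS_M/(S_A+S_M)$. A local SNR $s\in[0,S_A)$ therefore costs at least
$$h(s)=c_{\rm TX}+\frac{\phi S_As}{S_A-s},$$
with equality if $\gamma=1$. Idle SNs pay nothing.

A packet is delivered if it is alone on its channel. Let $\Lambda_k$ be the sum of the local SNRs delivered in slot $k$. The prior and posterior variances obey
$$\hat V_k=\frac{V_k}{1+V_k\Lambda_k},\qquad V_{k+1}=1-\alpha(1-\hat V_k),\qquad V_0=1.$$
We call a slot *busy* if some SN is active, and *silent* otherwise.

### B. Instruction policies

In the *coordinated scheme*, the FC knows the accuracy states and chooses the action of each SN.

In the *decentralized scheme*, it broadcasts functions $q_k(\cdot)$ and $S_{M,k}(\cdot)$ on $\Gamma$. An SN in state $\gamma$ activates with probability $q_k(\gamma)$, uses $S_{M,k}(\gamma)$, and picks a uniform channel, independently of the other SNs. The instruction may be randomized and may depend on all earlier transmissions, including those that collided.

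### C. Optimization problem

Let $\mathcal E_k$ be the total cost paid in slot $k$. Over a horizon of $K$ slots, put
$$\bar M=\frac1K\sum_{k<K}\mathbb E\hat V_k,\qquad \bar C=\frac1K\sum_{k<K}\mathbb E\,\mathcal E_k .$$
A policy is *feasible* if the average cost of each SN is at most $\epsilon/N$. Let $\bar M_{\rm C}$ and $\bar M_{\rm D}$ be the infima of $\bar M$ over feasible coordinated and decentralized policies. We study the regime
$$\alpha=e^{-\delta},\qquad \epsilon=\beta\delta,\qquad K\ge\delta^{-3},\qquad\delta\to0. \tag{1}$$
The constant $\beta>0$ and all the other parameters, including the accuracy chain, are fixed.

One slot lasts $\delta$ units of time. Error terms are uniform in $K\ge\delta^{-3}$, so the results also cover the long-term limit $K\to\infty$. The letters $c,C$ denote positive constants that do not depend on $\delta$, $K$ or the policy.

## IV. Analysis

### A. The ideal cycle

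To a variance $V$ we associate the *precision* $y=1/V$ and the *age*
$$a=-\log(1-V)=\log\frac y{y-1}.$$
Prediction adds $\delta$ to the age, and a delivered packet adds its SNR to the precision. For a parameter $H\in(0,1)$, define
$$w(V)=\int_0^V\frac{(H-v)^+}{1-v}\,dv,\qquad D(y)=\frac{(Hy-1)^+}{y^2(y-1)},$$
with $D(1)=0$. Then $dw/da=(H-V)^+$ and $dw/dy=-D(y)$. Put
$$\mu=\max_{y\ge1,\ 0\le s<S_A}\frac1{h(s)}\int_y^{y+s}D,\qquad \ell(y,s)=\mu h(s)-\int_y^{y+s}D\ \ge0 .$$
The number $\mu$ acts as the price of energy. The function $\ell$ measures the loss from sending a packet of SNR $s$ at precision $y$.

**Proposition 1.**

(i) *The function $\ell$ has a unique zero $(y_*,s_*)$, with $y_*>1/H$ and $s_*>0$. It is bounded away from $0$ outside every neighborhood of this point. Let $u_*=y_*+s_*$ and $a_*=a(y_*)$. The numbers $d_1=D'(y_*)$, $d_2=-D'(u_*)$ and $d_3=\mu h''(s_*)$ are positive. Up to third-order terms,*
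$$\ell=\frac b2(a-a_*)^2+\frac{d_2+d_3}2\big(s-s_*-\chi(a-a_*)\big)^2, \tag{2}$$
*where*
$$b=y_*^2(y_*-1)^2\Big(d_1+\frac{d_2d_3}{d_2+d_3}\Big),\qquad\chi=\frac{y_*(y_*-1)d_2}{d_2+d_3}.$$

(ii) *Let $\tau=a(y_*)-a(u_*)$. All these quantities are continuous in $H$, and $H\mapsto h(s_*)/\tau$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. If $h(s_*)/\tau=\beta$, then*
$$m(\beta):=H-\mu(H)\beta\ \ge\ H'-\mu(H')\beta\quad\text{for all }H'\in(0,1). \tag{3}$$

*Proof:* See App. A. ∎

From now on, $H$ is the parameter for which $h(s_*)/\tau=\beta$. The *ideal cycle* sends one packet of SNR $s_*$ whenever the age reaches $a_*$. Its period is $\tau$ and its MSE is $m(\beta)$.

We measure departures from this cycle by the losses
$$L_k=\mu\mathcal E_k-w(V_k)+w(\hat V_k),\qquad L_k'=\delta(\hat V_k-H)^+ .$$
A silent slot has $L_k=0$. If packets with SNRs $s_1,\dots,s_j$ are delivered at prior precision $y$, then
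$$L_k\ge\tilde L_k:=\sum_{i=1}^j\ell(y+s_1+\dots+s_{i-1},\,s_i)+\mu\sum_{\text{lost packets}}h(s)\ \ge0. \tag{4}$$
Moreover $L_k=\tilde L_k$ when all active SNs have $\gamma=1$.

**Proposition 2.** *Every policy of either scheme satisfies*
$$\bar M+\mu\bar C/\delta=H+r+O(\delta),\qquad r:=\frac1{K\delta}\sum_{k<K}\mathbb E[L_k+L_k']. \tag{5}$$
*In particular, every feasible policy has $\bar M\ge m(\beta)+r-O(\delta)$.*

*Proof:* We have $w(V_{k+1})-w(\hat V_k)=\delta(H-\hat V_k)^++O(\delta^2)$. Hence
$$\delta\hat V_k+\mu\mathcal E_k=\delta H+L_k+L_k'+w(V_k)-w(V_{k+1})+O(\delta^2).$$
Sum over $k$ and use that $w$ is bounded. ∎

### B. The gap between the two schemes

Suppose that two SNs activate together at $(y_*,s_*)$. With probability $1/B$ both packets are lost. Otherwise the second packet is used at precision $u_*$. This leads to the constant
$$\kappa=\frac{N-1}{2N}\left[\frac2B\,\mu h(s_*)+\Big(1-\frac1B\Big)\ell(u_*,s_*)\right]>0. \tag{6}$$
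Define the window length, the scaled age and the scaled slot length by
$$\omega=(4\kappa\delta/b)^{1/3},\qquad z=\frac{a-a_*}\omega,\qquad\Delta=\frac\delta\omega .$$
The scaled age of a slot is that of its prior variance.

We need three standard facts [12]. Up to a factor, $\mathrm{Ai}$ is the only solution of $f''=zf$ that is bounded on $(0,\infty)$. If $z_A=-1.01879\ldots$ is the largest zero of $\mathrm{Ai}'$, then $\mathrm{Ai}>0$ on $[z_A,\infty)$ and $\mathrm{Ai}'<0$ on $(z_A,\infty)$. Finally, $-\mathrm{Ai}'(z)/\mathrm{Ai}(z)\sim\sqrt z$ as $z\to\infty$. Put
$$F(z)=\frac{\mathrm{Ai}(\max\{z,z_A\})}{\mathrm{Ai}(z_A)},\qquad\rho(z)=-\frac{F'(z)}{F(z)} .$$

**AIRY policy.** Let $\Theta=(\log\delta)^2$ and $\bar z=\min\{z,\Theta\}$. SNs with $\gamma<1$ stay idle. Each SN with $\gamma=1$ uses the activation probability and local SNR
$$q=\frac{2\Delta\,\rho(\bar z)}{N\pi(1)},\qquad s=s_*+\chi\omega\bar z .$$

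**Theorem 1.** *In the Markov-$\gamma$ scenario and the regime (1),*
$$\bar M_{\rm C}=m(\beta)+O(\delta),\qquad \bar M_{\rm D}=m(\beta)+(G+o(1))\,\delta^{2/3},$$
*where*
$$G=\frac{z_A^2}{\tau}\,(2b\kappa^2)^{1/3}.$$
*The expansion of $\bar M_{\rm D}$ is attained by AIRY, run with a parameter $H+o(1)$ that exhausts the budget.*

*Proof:* See App. B for the lower bounds and App. C for the upper bounds. ∎

The constant $G$ does not depend on the accuracy chain, so tracking a belief about the accuracy states gains nothing at this order. It depends on the network size only through the factor $(1-1/N)^{2/3}$. It stays positive as $B\to\infty$, because additional channels prevent collisions but not superfluous reports.

### C. Structure of the optimal policy

**Theorem 2.** *In the setting of Theorem 1, consider any feasible decentralized policies with $\bar M=m(\beta)+(G+o(1))\delta^{2/3}$. For every real $z$,*
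$$\frac{\mathbb E\,\#\{\text{busy slots with scaled age}>z\}}{\mathbb E\,\#\{\text{busy slots}\}}\longrightarrow F(z)^2 .$$

*Proof:* See App. B. ∎

In the *best-$\gamma$* scenario, we can describe the exact optimizer. The stationary form of the decentralized DP of [1], with multiplier $\lambda=\mu c_{\rm TX}/\delta$, is
$$\delta g+W(V)=\min_{q,s}\mathbb E\big[\delta\hat V+\mu\mathcal E+W(1-\alpha(1-\hat V))\big],\qquad V\in[0,1]. \tag{7}$$

**Theorem 3.** *In the best-$\gamma$ scenario, (7) has a solution $(g,W)$ with $W$ continuous. For any such solution, any minimizer $(q^{\rm DP},s^{\rm DP})$ satisfies the following as $\delta\to0$.*

1. *For each $\eta>0$ and all small $\delta$, $q^{\rm DP}=0$ whenever $z\le z_A-\eta$.*
2. *$Nq^{\rm DP}=2\Delta(\rho(z)+o(1))$, uniformly for bounded $z$.*
3. *$s^{\rm DP}=s_*+\chi\omega z+o(\omega)$, uniformly on compact subsets of $(z_A,\infty)$.*

*Proof:* See App. D. ∎

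Thus the SNs start trying about $1.02\,\omega$ time units before the ideal reporting instant. The limiting activation curve rises linearly at first, and later like a square root.

Call a decentralized policy *non-adaptive* if its sequence of instructions is chosen in advance. The sequence may be random and time-varying. Call it *myopic*, following [1], [2], if each instruction minimizes $\mathbb E[\hat V_k+\lambda\mathcal E_k\mid V_k]$ for some $\lambda>0$, which may depend on $\delta$.

**Theorem 4.** *In the regime (1), $\liminf\bar M>m(\beta)$ for feasible non-adaptive policies in the i.i.d.-$\gamma$ scenario, and for feasible myopic policies in the best-$\gamma$ scenario.*

*Proof:* See App. E. ∎

The theorem does not estimate the size of these gaps. It is compatible with the good numerical performance of myopic policies reported in [2].

## V. Numerical Results

The numbers below are evaluations of the leading-order formulas, not simulations. We take $c_{\rm TX}=1$, $\phi=0.25$ and $S_A=20$ as in [1], and $H=1/2$. Then
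$$y_*\approx2.13,\quad s_*\approx3.39,\quad\tau\approx0.433,\quad\beta\approx4.66,\quad m(\beta)\approx0.336,\quad b\approx0.437 .$$
The resulting values of $G$ are as follows.

| | $B=1$ | $B=5$ | $B=20$ |
|---|---|---|---|
| $N=20$ | 0.38 | 0.22 | 0.18 |
| $N=100$ | 0.39 | 0.23 | 0.19 |

For $N=20$, $B=5$ and $\delta=10^{-3}$, the ideal cycle lasts about 433 slots, and AIRY starts about 66 slots before its end. The term $G\delta^{2/3}$ is about $0.7\%$ of the MSE.

## VI. Conclusions

For a slow process and a fixed power budget, quality feedback lets SNs that follow a common rule approach the MSE of central scheduling. The remaining gap has order $\delta^{2/3}$, and the Airy function determines both its constant and the optimal activation curve. Our analysis does not cover budgets much larger than $\delta$, or accuracy states that vary as slowly as the process itself.

## Appendix A

*Proof of Prop. 1:* (i) The function $D$ is continuous. It vanishes on $[1,1/H]$ and satisfies $0<D(y)\le y^{-2}$ beyond. For $y>1/H$, the derivative $D'$ has the sign of
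$$(1-H)y-2(Hy-1)(y-1).$$
This concave quadratic is positive at $1/H$, so $D'$ changes sign exactly once.

For fixed $s>0$, the integral $\int_y^{y+s}D$ is therefore maximal only when $[y,y+s]$ is a superlevel set of $D$. The derivative of the maximum $\Phi(s)$ is the corresponding level, so $\Phi$ is strictly concave. The ratio $\Phi/h$ tends to $0$ at both ends of $(0,S_A)$, so $\mu$ is attained. The function $\mu h-\Phi\ge0$ is strictly convex and has a unique zero. At that zero,
$$D(y_*)=D(u_*)=\mu h'(s_*),\qquad\int_{y_*}^{u_*}D=\mu h(s_*), \tag{8}$$
and $d_1,d_2,d_3>0$.

We have $\ell\ge\mu c_{\rm TX}-1/y$, and $\ell\to\infty$ uniformly as $s\to S_A$. Compactness gives the positive lower bound away from $(y_*,s_*)$. The second differential of $\ell$ at its zero is $d_1dy^2+d_2(dy+ds)^2+d_3ds^2$. Completing the square and using $dy/da=-y(y-1)$ gives (2).

(ii) Continuity follows from uniqueness of the zero and compactness. For any pair $y>1$, $s>0$, let $t$ be the length of the age interval $[a(y+s),a(y)]$, and let $M$ be the mean of $V$ over it. Since $dw/da=(H-V)^+$,
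$$M+\mu\frac{h(s)}t=H+\frac1t\Big[\ell(y,s)+\int(V-H)^+da\Big]\ge H,$$
with equality only at $(y_*,s_*)$. Applying this with parameter $H'$ to the ideal pair of $H$ gives (3).

The same inequality shows that two parameters with equal rates $h(s_*)/\tau$ have the same ideal pair. The equation $D(y_*)=D(u_*)$ is linear in $H$ with a nonzero coefficient, so the two parameters coincide. Hence the rate is injective in $H$.

As $H\to0$, we have $\tau\le S_AH^2/(1-H)\to0$, so the rate tends to $\infty$. Now let $H\to1$. The price $\mu$ increases with $H$, and
$$\mu c_{\rm TX}\le\mu h(s_*)\le\min\{s_*,1/y_*\}.$$
So $h(s_*)$, $y_*$ and $1/s_*$ stay bounded. On compact subsets of $(1,\infty)$, $D$ tends uniformly to the strictly decreasing function $y^{-2}$. Thus $D(y_*)=D(u_*)$ forces $y_*\to1$. Consequently $\tau\to\infty$, and the rate tends to $0$. ∎

## Appendix B

In the remaining appendices, we write
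$$\sigma=b\omega^2=4\kappa\Delta,\qquad J=\sigma z_A^2/2,\qquad\text{so that}\quad J/\tau=G\delta^{2/3}.$$
We begin with three elementary facts.

**(P1)** Call a busy slot *$\eta$-regular* if it has one active SN, and its prior age, SNR and posterior age are within $\eta$ of $a_*$, $s_*$ and $a_*-\tau$. Every other busy slot has $\tilde L_k\ge c_\eta$, for some $c_\eta\in(0,1)$. This follows from (4) and Prop. 1(i). Indeed, a lost packet contributes at least $\mu c_{\rm TX}$, and $\ell(y,s_1)$ and $\ell(y+s_1,s_2)$ cannot both be small.

**(P2)** Suppose that the SNs activate independently with equal probabilities. Let $T$ be the number that do, and let $P=\mathbb P(T\ge1)$. The binomial law gives
$$cP\le\mathbb P(T\ge2\mid T\ge1)\le CP,\qquad\mathbb P(T=2\mid T\ge1)=\frac{N-1}{2N}P+O(P^2),$$
and $\mathbb P(T\ge3\mid T\ge1)=O(P^2)$.

**(P3)** Let $n$ be the number of busy slots in the horizon. If $r\to0$, then $\mathbb En\ge(1-o(1))K\delta/\tau$.

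To prove (P3), let $\bar a$ be the age at which $V=(1+H)/2$. A silent slot of age at least $\bar a$ has $L'_k\ge\delta(1-H)/2$. The busy slots cut the horizon into $n+1$ stretches. Each lasts at most $C(1+\sum L'_k)$ time units, with the sum taken over the stretch. A stretch between two $\eta$-regular slots lasts at most $\tau+2\eta$. By (P1),
$$K\delta\le(\tau+2\eta)n+C_\eta\Big(1+\sum_{k<K}(L_k+L_k')\Big).$$
Take expectations, let $\delta\to0$, and then let $\eta\to0$.

**Proposition 3.** *Let $f$ be locally absolutely continuous and nonincreasing on $\mathbb R$, with $f(-\infty)=1$ and $f(\infty)=0$. Then*
$$I(f):=\int f'^2\,dz+\int\frac{z^2}2\,d(1-f^2)\ \ge\ \frac{z_A^2}2,$$
*with equality if and only if $f=F$.*

*Proof:* Assume $I(f)<\infty$, and put $\psi=\rho+\max\{z,z_A\}^2/2$. Airy's equation gives $\rho'=\rho^2-z$ for $z>z_A$. Hence $\psi'=\rho^2$ on $\mathbb R$.

The finite second moment implies that $\rho f\in L^2$ and that $\psi f^2\to0$ at $+\infty$. Therefore $\int(\psi f^2)'=-z_A^2/2$. Expanding the derivative and rearranging gives
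$$I(f)=\frac{z_A^2}2+\int(f'+\rho f)^2dz+\int_{-\infty}^{z_A}\frac{z^2-z_A^2}2\,d(1-f^2).$$
Both integrals are nonnegative, and they both vanish exactly for $f=F$. ∎

**Proposition 4.** *Consider a decentralized policy and a slot with posterior age at most $a_*-\tau/2$. Condition on everything up to the end of that slot, including the accuracy states, and on the FC's private randomness. Put $\bar L=1+2\mu h(s_*)$. For the next busy slot, let $Z$ be its scaled age and $Y=\min\{\tilde L,\bar L\}$. If there is no such slot, put $Z=\infty$ and $Y=\bar L$.*

*Along any sequence of such situations with $\delta\to0$, we have $\liminf\mathbb EY/J\ge1$. If $\mathbb EY/J\to1$, then $\mathbb P(Z>z)\to F(z)^2$ for every $z$.*

*Proof:* We may assume that $\mathbb EY=O(\sigma)$.

*Step 1: reduction to identical timers.* Until the next busy slot, the FC sees only silence, so it sends a fixed sequence of instructions. Let each SN follow this sequence on its own, and record its first activation slot and its local SNR in that slot. These $N$ pairs are independent. Together with the channel choices, they determine $(Y,Z)$.

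By (P1), an activation in the first $\lceil\delta^{-1/2}\rceil$ slots gives $Y\ge c$. Such an activation therefore has probability $O(\sigma)$. By ergodicity, each SN is silent in these slots and ends them in state $\gamma$ with probability at least $(1-o(1))\pi(\gamma)$.

The joint law of the pairs thus dominates $1-o(1)$ times a law under which they are i.i.d. It suffices to prove both claims for i.i.d. pairs.

*Step 2: one slot.* Let slot $j$ have scaled age $z_j$. Let $R_j$ be the probability of reaching it in silence, and $P_j$ the conditional probability that it is busy. Let $x_j$ be the mean of $Y$ given that $j$ is the first busy slot. Then $\mathbb EY\ge\sum_jR_jP_jx_j$. By (P1) and (P2), $x_j\ge cP_j$.

Call $j$ *bad* if $R_jP_j>0$ and $x_j>\sqrt\sigma$. The probability that the first busy slot is bad, or does not exist, is $O(\sqrt\sigma)$.

Consider the other slots with $R_jP_j>0$. Uniformly over them, $P_j\to0$, the age tends to $a_*$, and the SNR of an active SN tends to $s_*$ in probability. Given the set of active SNs, their SNRs are i.i.d., with a law that does not depend on the set. Use (2) when one SN is active, and (4) and (6) when two are. With (P2), this gives
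$$x_j\ge(1-o(1))\big(\sigma z_j^2/2+\kappa P_j\big). \tag{9}$$

*Step 3: passage to the limit.* Let $f_\delta$ interpolate the values $f_\delta(z_j)=\sqrt{R_j}$ linearly, with $f_\delta=1$ before the first slot. Then
$$\int_{z_j}^{z_{j+1}}f_\delta'^2=\frac{R_j\big(1-\sqrt{1-P_j}\big)^2}\Delta .$$
This is always at most $R_jP_j^2/\Delta$. If $j$ is not bad, it equals $(1+o(1))\kappa R_jP_j^2/\sigma$.

Hence $f'_\delta$ is bounded in $L^2$. Along a subsequence, $f_\delta\to f$ locally uniformly and $f'_\delta\to f'$ weakly in $L^2$. By (9) and the bound on bad slots, $Z$ is asymptotically tight. It therefore converges in law to the distribution with tail $f^2$, and $f(-\infty)=1$, $f(\infty)=0$.

Let $\mathcal B$ be the union of the bad intervals. Split it according to whether $f_\delta<\eta$. Since $f_\delta$ is monotone,
$$\int_{\mathcal B}|f'_\delta|\le\eta+\frac1{2\eta}\int_{\mathcal B}|(f_\delta^2)'|\le\eta+\frac{O(\sqrt\sigma)}\eta .$$
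So $f'_\delta\mathbf 1_{\mathcal B^c}$ also converges weakly to $f'$. Summing (9) and using lower semicontinuity gives $\liminf\mathbb EY/\sigma\ge I(f)$ along the subsequence. Every subsequence has a further subsequence of this kind, so Prop. 3 yields both claims. ∎

*Proof of the lower bounds in Theorem 1:* The coordinated bound is Prop. 2 with $r\ge0$.

For a decentralized policy, we may assume that $r\to0$. Let $t_1<t_2<\cdots$ be the busy slots, with the policy extended arbitrarily beyond the horizon. Let $Y_i$ be the truncated loss at $t_i$. Let $\mathcal F_i$ be the information at the end of that slot, as in Prop. 4.

If $Y_i<c_{\tau/2}$, then Prop. 4 applies at $t_i$. So on the event $\{t_i<K\}$, uniformly,
$$\mathbb E[Y_{i+1}\mid\mathcal F_i]\ge(1-o(1))J-JY_i/c_{\tau/2}.$$
Also $\sum_{i\le n}Y_{i+1}\le\bar L+\sum_{k<K}L_k$. Summing over $i$ gives
$$(1-o(1))J\,\mathbb En\le(1+O(J))K\delta r+\bar L .$$
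By (P3), $r\ge(1-o(1))J/\tau$. Prop. 2 completes the proof. ∎

*Proof of Theorem 2:* By Prop. 2 and (P3), the hypothesis gives
$$\sum_{k<K}\mathbb EL_k\le(1+o(1))J\,\mathbb En .$$
Sample a busy slot $t_i$ according to the probability measure $\mathbb E\sum_{i\le n}(\cdot)/\mathbb En$. Under this measure, the nonnegative variable $\mathbb E[Y_{i+1}\mid\mathcal F_i]/J$ has mean at most $1+o(1)$. It is at least $1-o(1)$ outside the event $\{Y_i\ge c_{\tau/2}\}$, which has probability $O(J)$. Hence it tends to $1$ in probability.

By Prop. 4, the scaled age at $t_{i+1}$ exceeds $z$ with probability tending to $F(z)^2$. Replacing $i+1$ by $i$ changes the count by at most one, and $\mathbb En\to\infty$. ∎

## Appendix C

*Proof of the upper bounds in Theorem 1:* We analyze AIRY. All estimates are locally uniform in its parameter $H$. A *cycle* runs from just after a busy slot with posterior age at most $a_*-\tau/2$ to the next such slot. Expectations for a cycle are conditional on the whole past, including the accuracy states.

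*Step 1: tails.* There is a fixed number of slots after which a given SN has $\gamma=1$ with probability at least $\pi(1)/2$, whatever its initial state. Also $\inf_{z\ge0}\rho(z)>0$. So a block of that length that starts with $z\ge0$ contains a delivery with probability at least $c\Delta$. From any state with $z\ge0$,
$$\mathbb P(\text{no delivery in the next }t/\Delta\text{ slots})\le Ce^{-ct}. \tag{10}$$

Fix a small $\eta>0$, and start from any precision $y$. By (10), with probability $1-o(1)$ the next delivery occurs within time $a_*+\eta$, at a prior precision of at least $\min\{y,y_*\}-C\eta$. It adds at least $s_*-o(1)$ to the precision. A bounded number of such deliveries ends the cycle. Hence, from any state, the expected number of slots until a cycle ends is $O(1/\delta)$.

*Step 2: only the first busy slot matters.* Within a cycle, the SNs are idle while $z\le z_A$, and any delivery with $z\le\Theta$ ends the cycle. By (10), the probability that $z$ passes $\Theta$ is smaller than every power of $\delta$. By Step 1, this event is negligible in the expectations below. While $z\le\Theta$ we have $L'_k=0$, because $1/y_*<H$.

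There are $O(\Theta/\Delta)$ slots with $z_A<z\le\Theta$. Each has several active SNs with conditional probability $O(\Delta^2\Theta)$. So the first busy slot has several active SNs with probability $O(\Delta\Theta^2)$. In that case, the expected loss in the rest of the cycle is again $O(\Delta\Theta^2)$, by the same count and (2). Later slots therefore contribute $O(\Delta^2\Theta^4)=o(\sigma)$ to the expected loss.

*Step 3: the first busy slot.* Given silence since the start of the cycle, the accuracy states remain independent. In slots with $z\ge z_A$, each equals $1$ with probability $\pi(1)+o(1)$. Indeed, the last $\lceil\Theta\rceil$ steps of the chain bring any law within $o(1)$ of $\pi$, and silence during these steps has probability $1-o(1)$.

At scaled age $z_j\le\Theta$, each SN thus activates with conditional probability $(1+o(1))2\Delta\rho(z_j)/N$. The slot is reached in silence with probability $F(z_j)^2+o(1)$ for bounded $z_j$, and with probability at most $Ce^{-cz_j}$ in general. Given that it is reached, (2), (4) and (6) show that its expected loss is
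$$(1+o(1))\Big[2\Delta\rho\cdot\frac{\sigma z_j^2}2+\kappa(2\Delta\rho)^2\Big]=(1+o(1))\,\sigma\Delta\,(z_j^2\rho+\rho^2),$$
where $\rho=\rho(z_j)$. By dominated convergence, the expected loss of the cycle is
$$(1+o(1))\,\sigma\int F^2(z^2\rho+\rho^2)\,dz=(1+o(1))\,\sigma I(F)=(1+o(1))J .$$
By Step 2, the expected cost of the cycle is $h(s_*)+o(1)$. The expected total decrease in age caused by its deliveries is $\tau+o(1)$.

*Step 4: summation.* Let $\nu$ be the expected number of cycles that start before slot $K$. Over these cycles, the total decrease in age equals the total duration up to $O(1)$. The initial segment and the part beyond the horizon contain $O(1/\delta)$ slots in expectation. Therefore
$$\begin{aligned}K\delta&=(\tau+o(1))\nu+O(1),\\ K\bar C&=(h(s_*)+o(1))\nu+O(1/\delta),\\ K\delta r&=(1+o(1))J\nu+O(1/\delta).\end{aligned}$$
Since $K\ge\delta^{-3}$, we obtain $\bar C/\delta\to h(s_*)/\tau$ and $r=(1+o(1))J/\tau$.

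*Step 5: the budget.* For fixed $\delta$ and $K$, the cost $\bar C$ is continuous in the parameter of AIRY. By Prop. 1(ii), some $H_\delta\to H$ gives $\bar C=\beta\delta$. By symmetry, this policy is feasible. Using (5) with parameter $H_\delta$, and then (3), we get
$$\bar M=H_\delta-\mu(H_\delta)\beta+(G+o(1))\delta^{2/3}\le m(\beta)+(G+o(1))\delta^{2/3}.$$

*The coordinated scheme.* Whenever $a\ge a_*$, the FC picks uniformly an SN with $\gamma=1$, if there is one, and activates it with SNR $s_*$. The waiting time in slots has a geometric tail. So a cycle has expected loss $O(\delta^2)$, expected cost $h(s_*)+O(\delta)$ and expected decrease in age $\tau+O(\delta)$.

Step 4 and (5) now give $\bar C/\delta=\beta+O(\delta)$ and $\bar M=m(\beta)+O(\delta)$. Switching the network off at time $0$ with a suitable probability $O(\delta)$ makes the policy feasible, and adds $O(\delta)$ to its MSE. ∎

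## Appendix D

*Proof of Theorem 3:* For fixed transmission outcomes, $\hat V_k$ is an $\alpha^k$-Lipschitz function of $V_0$. The discounted versions of (7) therefore have value functions with Lipschitz constant $\delta/(1-\alpha)$. Letting the discount factor tend to $1$ and using the Arzelà–Ascoli theorem gives a continuous solution of (7).

Iterating (7) shows that every continuous solution has this Lipschitz constant, which is at most $2$ for $\delta\le1$. It also shows that $g$ is the optimal long-term value of $\bar M+\mu\bar C/\delta$. By (5) and App. C, $g-H=O(\sigma)$.

Put $U=W-w$, and add a constant to $W$ so that $\min U=0$. Define
$$\hat U(V)=\delta(V-g)+W(1-\alpha(1-V))-w(V).$$
We regard $U$ and $\hat U$ as functions of the age. They are bounded and Lipschitz, uniformly in $\delta$. With $\hat a$ denoting the posterior age, (7) gives
$$U(a)=\min_{q,s}\mathbb E[L+\hat U(\hat a)],\qquad\hat U(a)=U(a+\delta)+\delta(V-H)^++O(\delta\sigma). \tag{11}$$
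If $P$ is the probability that the slot is busy, the first relation reads
$$U(a)-\hat U(a)=\min_{q,s}P\;\mathbb E\big[L+\hat U(\hat a)-\hat U(a)\ \big|\ \text{busy}\big]. \tag{12}$$

*Step 1: a lower bound.* Follow the optimizer from age $a$ until the first busy slot. Each silent slot contributes $\delta(V-H)^++O(\delta\sigma)$ in (11). The partial sums of these terms are at least $-C\sigma$, and they diverge if silence lasts forever. Since $U$ is bounded, a busy slot occurs almost surely. For that slot,
$$U(a)\ge\mathbb E[L+\hat U(\hat a)]-C\sigma .$$
As $\hat U\ge-O(\delta\sigma)$, Prop. 1(i) and (P1) give, for each fixed $z\ge0$ and all small $\delta$,
$$U(a_*+\omega z)\ge(cz^2-C)\sigma, \tag{13}$$
with $c,C$ independent of $z$. Starting instead from a minimum point of $U$, we find an outcome with $L+\hat U(\hat a)=O(\sigma)$. Hence there is an age $a_1=a_*-\tau+O(\omega)$ with $\hat U(a_1)=O(\sigma)$.

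*Step 2: an upper bound.* Fix $R\ge0$, and start from any age with $z\le R$. Stay idle until $z\ge0$. Then use $q=\Delta/N$, with the SNR for which one packet gives posterior age $a_1$. Stop at the first busy slot or when $z$ passes $\Theta$.

The stopping value of $z$ has an exponential tail, so the expected loss is $O(\sigma)$ by (2) and (P2). The final age differs from $a_1$ with probability $O(\sigma)$. By (11), $U$ and $\hat U$ are $O(\sigma)$ on $\{z\le R\}$, with a constant that depends on $R$.

*Step 3: the idle region.* For $z\le0$, every busy slot has $L\ge c\sigma z^2$. By (12) and Step 2, there is a constant $R_0$ such that only $q=0$ is optimal for $z\le-R_0$. On that range, $U(a)=U(a+\delta)+O(\delta\sigma)$. The Lipschitz bound controls age differences below $\delta$, and $\delta=o(\sigma)$. Hence
$$\hat U(\hat a)=U(a_*-\tau)+o(\sigma)\qquad\text{whenever }\hat a=a_*-\tau+o(1). \tag{14}$$

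*Step 4: the limiting equation.* Put
$$\psi_\delta(z)=\frac{\hat U(a_*+\omega z)-U(a_*-\tau)}\sigma .$$
By Step 2, these functions are locally uniformly bounded. For bounded $z$, an instruction with $P>0$ that is at least as good as idling has $\mathbb E[L\mid\text{busy}]=O(\sigma)$. By (P1), (P2) and (2), it has the form
$$P=\Delta p,\qquad s=s_*+\omega(\chi z+x),$$
with $p$ and $x$ bounded. For bounded $p$ and $x$, (2), (P2), (14) and Step 2 show that the objective in (12) equals
$$\sigma\Delta\,p\Big[\frac{z^2}2-\psi_\delta(z)+\frac{d_2+d_3}{2b}x^2+\frac p4+o(1)\Big]. \tag{15}$$
Every minimizer therefore has $p=2(\psi_\delta(z)-z^2/2)^++o(1)$. Since $U(a)=\hat U(a-\delta)+o(\sigma\Delta)$, we obtain
$$\frac{\psi_\delta(z)-\psi_\delta(z-\Delta)}\Delta=\big((\psi_\delta(z)-z^2/2)^+\big)^2+o(1).$$
Over an interval of length $\Delta$, the function $\psi_\delta$ varies by $O(\delta/\sigma)=o(1)$. So every sequence $\delta\to0$ has a subsequence along which $\psi_\delta$ converges locally uniformly. The limit $\psi_0$ solves
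$$\psi_0'=\big((\psi_0-z^2/2)^+\big)^2\quad\text{on }\mathbb R,$$
and it is unbounded at $+\infty$ by (13).

*Step 5: identification.* The function $v=\psi_0-z^2/2$ satisfies $v'=(v^+)^2-z$. If $v\le0$ at some $z>0$, then $\psi_0$ is constant from there on, which is impossible. So $v>0$ on $(0,\infty)$, and $\exp(-\int_0^zv)$ is a bounded solution of Airy's equation there. Hence $v=\rho$ on $(0,\infty)$.

By uniqueness for the differential equation, $\psi_0$ is the function $\psi$ from the proof of Prop. 3. Thus $v^+=\rho$ on $\mathbb R$, and $v<0$ for $z<z_A$. The three claims follow from (15), Step 3 and $P=(1+o(1))Nq$. ∎

## Appendix E

*Proof of Theorem 4:* By Prop. 2, it suffices to show that $r$ is bounded away from zero.

*Non-adaptive policies.* Condition on the sequence of instructions. The slots are then busy independently, with probabilities $P_k$. Divide the horizon into windows of duration about $\bar a+1$, with $\bar a$ as in (P3). We show that each window has expected loss at least $c$.

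If $\sum P_k\le1/2$ over the window, then the window is silent with probability at least $1/2$, and in that case $\sum L'_k\ge c$.

Otherwise, some stretch of duration at most $\tau/2$ has $\sum P_k\ge3c'$, for a fixed $c'>0$. If one of its slots has $P_k\ge c'$, then (P1) and (P2) give the bound. If not, split the stretch into two parts, each with $\sum P_k\ge c'$. Both parts contain a busy slot with probability at least $(1-e^{-c'})^2$. Two consecutive busy slots at most $\tau/2$ apart cannot both be $\tau/5$-regular, so (P1) again gives the bound.

*Myopic policies.* Suppose that $r\to0$ along some sequence. By (P3), the mean loss per busy slot tends to zero. So there are states and myopic instructions with $q>0$ and $\mathbb E[L\mid\text{busy}]\to0$. By (P1) and (P2), they satisfy $q\to0$ and $(y,s)\to(y_*,s_*)$.

The myopic objective has the form
$$\frac1y-Nq\Big[\frac1y-\frac1{y+s}-\lambda h(s)\Big]+q^2Q(q,y,s),$$
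where $Q$ is smooth and does not depend on $\lambda$ or $\delta$. The first-order conditions in $q$ and $s$ are
$$\lambda h(s)=\frac1y-\frac1{y+s}+O(q),\qquad\lambda h'(s)=\frac1{(y+s)^2}+O(q).$$
Dividing them, passing to the limit and comparing with (8) gives
$$\int_{y_*}^{u_*}\frac{u_*^2}{y^2}\,dy=\frac{h(s_*)}{h'(s_*)}=\int_{y_*}^{u_*}\frac{D(y)}{D(u_*)}\,dy .$$
But $y^2D(y)=(Hy-1)/(y-1)$ is strictly increasing on $[y_*,u_*]$. The last integral is therefore strictly smaller than the first, a contradiction. ∎

## References

[1] N. Michelusi and U. Mitra, "Cross-layer design of distributed sensing-estimation with quality feedback, Part I: Optimal schemes," arXiv:1410.0431, 2014.

[2] N. Michelusi and U. Mitra, "Cross-layer design of distributed sensing-estimation with quality feedback, Part II: Myopic schemes," arXiv:1410.0434, 2014.

[3] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," arXiv:1703.10010, 2017.

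[4] A. S. Leong, S. Dey, and D. E. Quevedo, "Sensor scheduling in variance based event triggered estimation with packet drops," arXiv:1511.04792, 2015.

[5] S. K. Kaul and R. D. Yates, "Status updates over unreliable multiaccess channels," arXiv:1705.02521, 2017.

[6] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," arXiv:1912.01473, 2019.

[7] O. T. Yavascan and E. Uysal, "Analysis of slotted ALOHA with an age threshold," *IEEE Journal on Selected Areas in Communications*, vol. 39, 2021.

[8] Y. C. Tay, K. Jamieson, and H. Balakrishnan, "Collision-minimizing CSMA and its applications to wireless sensor networks," *IEEE Journal on Selected Areas in Communications*, vol. 22, 2004.

[9] V. Shah, N. B. Mehta, and R. Yim, "Optimal timer based selection schemes," arXiv:0909.1241, 2009.

[10] L. C. G. Rogers, "Why is the effect of proportional transaction costs $O(\delta^{2/3})$?," in *Mathematics of Finance*, Contemporary Mathematics, vol. 351, AMS, 2004.

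[11] J. Kiukas, A. Ruschhaupt, P. O. Schmidt, and R. F. Werner, "Exact energy–time uncertainty relation for arrival time by absorption," *Journal of Physics A*, vol. 45, 2012.

[12] *NIST Digital Library of Mathematical Functions*, Chapter 9, "Airy and related functions."
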